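\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\RR}{\mathds{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\iid}{\mathsf{iid}}
\newcommand{\sep}{\mathsf{sep}}
\newcommand{\all}{\mathsf{all}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

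\begin{document}

\title[Privacy amplification against collective, separable and entangled attacks]{Optimal Second-Order Rates for Privacy Amplification against Collective, Separable and Entangled Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study privacy amplification when the adversary prepares the source. The honest parties apply a fixed finite-dimensional measurement to each of $n$ systems, test the public part of the outcomes, and hash the private part. We assume that the least conditional entropy $R$ compatible with the honest statistics is attained at some full-rank state, and that it exceeds the least entropy without testing. For keys of length $nR+\kappa\sqrt n$ and a fixed honest abort probability, we determine the limit of the trace-distance error, optimized over all tests and all hash functions. We do so for collective attacks, for attacks that are separable across rounds, and for general attacks. Each limit is the value of an explicit Gaussian game, in which a general attacker chooses an arbitrary state of finitely many bosonic modes and classical variables.

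If the worst-case state is unique, separable attacks cost order $\sqrt n$ more key than collective attacks. If, in addition, the test measures a single two-outcome observable, then entanglement across rounds changes the limit if and only if that observable does not commute with the worst-case state. For every $\varepsilon>0$ we also give qubit protocols whose error is at most $\varepsilon$ under all separable attacks and at least $1-\varepsilon$ under an entangled one. The proofs use neither a de Finetti reduction nor R\'enyi entropies.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Second-order asymptotics describes how far from its asymptotic limit a protocol must operate at finite blocklength \cite{TH13,Li14}. For privacy amplification against quantum side information, with the trace distance as security criterion, the answer is known when the source consists of $n$ copies of a known state. Shen, Gao and Cheng \cite{SGC24} showed that strongly $2$-universal hashing with error $\varepsilon$ yields
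\begin{equation}\label{eq:SGC}
nH(X|E)+\sqrt{nV(X|E)}\,\Phi^{-1}(\varepsilon)+O(\log n)
\end{equation}
nats of key, where $V(X|E)$ is the conditional information variance and $\Phi$ is the standard normal distribution function. Regula and Tomamichel \cite{RT26} showed that no hash function does better.

In quantum key distribution and source-independent randomness generation \cite{Ren05,CZYM16}, however, the state is chosen by the adversary. It may be entangled across rounds, and the honest parties learn about it only through a statistical test. Such attacks are no stronger than collective (i.i.d.) attacks at first order \cite{Ren05}. Less is known at second order. The postselection technique \cite{CKR09,MYK25} multiplies the error by a polynomial in $n$, which costs order $\sqrt{n\log n}$. Entropy accumulation \cite{DFR20,DF19,MFSR22} gives achievability bounds with a loss of order $\sqrt n$. Normal approximations have been derived for BB84 \cite{Hay06,HT12} and for collective attacks \cite{KKGW19}, and the hashing bound of \cite{RT26} has improved finite-key estimates \cite{TRT26}. These works do not determine the optimal second-order term when the test is optimized. Nor do they decide whether entanglement across rounds is of any use to the adversary at that order.

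In this paper we consider the following task. Fix a POVM $\{M_{xc}\}_{x\in\mathcal X,c\in\cC}$ with finite alphabets on a finite-dimensional system $A$, and put $M_c:=\sum_xM_{xc}\neq0$. The system $A$ is everything that the honest parties hold in one round. Eve prepares a state $\rho_n$ on $A^n$ and keeps a purification $E$. Each system is then measured. The string $c^n$ is announced and $x^n$ stays private. The honest parties accept with probability $a_n(c^n)$, and in that case output $h(x^n)$ for a public random function $h$ with $K$ values. The error is the usual composable one,
\begin{equation}\label{eq:Delta}
\Delta(\rho_n):=\frac12\sum_{c^n}a_n(c^n)\,\E_h\sum_{k=1}^K\Big\|\sum_{x^n:\,h(x^n)=k}\rho_E^{x^nc^n}-\frac1K\sum_{x^n}\rho_E^{x^nc^n}\Big\|_1,
\end{equation}
where $\rho_E^{x^nc^n}$ is Eve's subnormalized state. When $c^n$ is i.i.d.\ with the honest distribution $q$, the test may abort with probability at most $\eta\in(0,1)$.

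We compare three classes of attacks: tensor powers ($\iid$), states that are fully separable across the $n$ rounds ($\sep$), and all states ($\all$). Eve holds a purification in each case. Let $\varepsilon_n^\kk(K,\eta)$ be the infimum of $\sup_{\rho_n\in\kk}\Delta(\rho_n)$ over all admissible tests and all random functions $h$, whose law may depend on $c^n$. The first-order rate is
\[
R:=\min\{\sH(\rho):\Tr[\rho M_c]=q(c)\text{ for all }c\},\qquad \sH(\rho):=H(X|CE)_\rho .
\]
Let $\cF$ be the set of minimizers, which we call \emph{worst-case states}. Throughout the paper we assume:
\begin{enumerate}[({A}1)]
\item $\cF$ contains an invertible state $\rho_*$;
\item $R>\min_\rho\sH(\rho)$, where the minimum is over all states on $A$.
\end{enumerate}
Assumption (A2) says that testing is needed. Assumption (A1) holds, for example, when $\{M_c\}$ is informationally complete and the honest state has full rank.

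Our main result (Theorem~\ref{theo:main}) is that, for each of the three classes and $\log K_n=nR+\kappa\sqrt n+o(\sqrt n)$,
\begin{equation}\label{eq:intro-main}
\lim_{n\to\infty}\varepsilon^\kk_n(K_n,\eta)=G^\kk(\kappa,\eta):=\inf_{a}\ \sup_{P\in\cP^\kk}\E_P\big[a(U)\,\one_{\{Z\le\kappa\}}\big].
\end{equation}
Here $U$ is the limiting fluctuation of the announced frequencies, $Z$ is that of the entropy, and $a$ ranges over tests with honest abort probability at most $\eta$. The sets of laws $\cP^\kk$ are given by single-letter formulas. A law in $\cP^\all$ is the outcome distribution of a Gaussian measurement on an arbitrary, possibly non-Gaussian, state.

The formula allows us to compare the classes (Theorem~\ref{theo:hierarchy}). Suppose that the worst-case state is unique. Then $G^\iid<G^\sep$ wherever $G^\sep>0$. Suppose also that every $M_c$ is a linear combination of $\one$ and one observable $S$. Then, wherever $G^\all>0$,
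\[
G^\sep<G^\all\quad\Longleftrightarrow\quad[\rho_*,S]\neq0 .
\]
Each strict inequality is a loss of order $\sqrt n$ in key length that no test and no hash function can avoid. The mechanism is squeezing \cite{KU93}. Eve wants the average of $S$ to be sharp, so that it lies just where the test passes and the key is too long. She also wants the average single-round state to be $\rho_*$, so that the entropy is minimal. A separable state cannot do both unless $[\rho_*,S]=0$.

For a fixed protocol the effect can be extreme (Proposition~\ref{prop:extreme}). For optimized protocols it fades as the error tends to zero: if a certain variance is positive, the three second-order coefficients approach one closed form (Proposition~\ref{prop:small}). A first-order gap between collective and general attacks is known for a device-independent protocol with postselection \cite{SW23}, which lies outside the present model.

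Our two one-shot bounds are variants of known ones \cite{SGC24,Li14,RT26,RC26}. The limit model belongs to the theory of quantum central limits and local asymptotic normality \cite{GVV89,KG09}. The main new step is to bound the error of \emph{all} attacks by the expectation of a single operator, built from Fourier integrals of tensor powers, whose norm can be evaluated in the limit. The converse shows that attacks of small relative entropy from a tensor power exhaust the same limit, whatever test is used.

Section~\ref{sec:notation} collects notation and auxiliary lemmas. Section~\ref{sec:main} proves \eqref{eq:intro-main}. Section~\ref{sec:compare} compares the classes of attacks, and Section~\ref{sec:conclusions} concludes.

\section{Notation and Auxiliary Lemmas}\label{sec:notation}

Logarithms are natural, and the logarithm of a positive operator is set to zero on its kernel. We write $\|\cdot\|_p$ for Schatten norms, $D$ for the quantum relative entropy, and $\cS$ for the set of states on $A$. We put $q_\rho(c):=\Tr[\rho M_c]$ and $\Var_\rho B:=\Tr[\rho B^2]-\Tr[\rho B]^2$. Fourier transforms are normalized by $\phi(z)=\int\hat\phi(t)\e^{it\cdot z}\dd t$. By (A1), all $q(c)$ are positive.

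Define an isometry $J$ and two states by
\[
J:=\sum_{x,c}|c\rangle|x\rangle\otimes\sqrt{M_{xc}},\qquad
\sigma_\rho:=\mathsf P_C[J\rho J^\dagger],\qquad \tau_\rho:=\mathsf P_X[\sigma_\rho],
\]
where $\mathsf P_C$ and $\mathsf P_X$ are the pinchings in the bases $|c\rangle$ and $|x\rangle$. On $n$ copies we use the same symbols, and often write $x,c$ for $x^n,c^n$. Up to a transposition and an isometry, $\rho_E^{xc}=\sqrt\rho M_{xc}\sqrt\rho$. Comparing spectra gives the well-known formula $\sH(\rho)=D(\sigma_\rho\|\tau_\rho)$ (see \cite{WLC18}). The function $\sH$ is continuous and convex. Hence $\cF$ is compact and convex, and its invertible elements are dense in it.

For an invertible state $\varrho$, put
\[
L_\varrho:=\log\sigma_\varrho,\quad T_\varrho:=\log\tau_\varrho,\quad g_\varrho:=L_\varrho-T_\varrho-R,\quad
\Theta_\varrho(t):=\e^{-itT_\varrho}\e^{it(L_\varrho-R)} .
\]
These operators are block diagonal in $c$. We have $\operatorname{ran}J\subseteq\operatorname{supp}\sigma_\varrho\subseteq\operatorname{supp}\tau_\varrho$, and the two supports do not depend on $\varrho$. For every state $\rho$,
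\begin{equation}\label{eq:tangent}
\sH(\rho)=R+\Tr[\rho J^\dagger g_\varrho J]+\big(D(\sigma_\rho\|\sigma_\varrho)-D(\tau_\rho\|\tau_\varrho)\big).
\end{equation}
By data processing, the last term lies in $[0,D(\rho\|\varrho)]$.

For $\xi\in\RR^\cC$ define
\[
u_\xi:=\sum_c\xi_c|c\rangle\langle c|-\xi\cdot q,\qquad M(\xi):=J^\dagger u_\xi J=\sum_c\xi_c\big(M_c-q(c)\big),\qquad \cV:=\{M(\xi):\xi\in\RR^\cC\}.
\]
Elements of $\cV$ have mean zero in every state of $\cF$. Let $U_n:=\sqrt n(\hat q-q)$, where $\hat q$ is the type of $c^n$. As a diagonal operator it satisfies $\e^{i\xi\cdot U_n}=(\e^{iu_\xi/\sqrt n})^{\otimes n}$. Under $q^{\otimes n}$ it converges in law to a Gaussian vector $U_0$, which is nondegenerate on the hyperplane $\sum_cu_c=0$.

\begin{lemm}[Equality in data processing \cite{Pet03}]\label{lemm:Petz}
Let $\mathcal N$ be a channel, and let $\alpha,\beta,\mathcal N(\alpha),\mathcal N(\beta)$ be invertible states. If $D(\mathcal N(\alpha)\|\mathcal N(\beta))=D(\alpha\|\beta)$, then $\mathcal N^\dagger\big(\mathcal N(\alpha)^{it}\mathcal N(\beta)^{-it}\big)=\alpha^{it}\beta^{-it}$ for all real $t$.
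\end{lemm}

\begin{lemm}[Worst-case states]\label{lemm:worst}
Let $\varrho\in\cF$ be invertible. Then:
\begin{enumerate}[(a)]
\item $J^\dagger g_\varrho J=M(f)$ for some $f\in\RR^\cC$, and $M(f)\ne0$;
\item $g_\varrho J$ does not depend on the choice of $\varrho$;
\item $\Tr\big[\sigma_\rho[L_\varrho,T_\varrho]\big]=0$ for all $\rho\in\cF$.
\end{enumerate}
\end{lemm}
\begin{proof}
The last term of \eqref{eq:tangent} is $O(\|\rho-\varrho\|^2)$. By minimality, $J^\dagger g_\varrho J$ is therefore orthogonal to every Hermitian operator that is orthogonal to all $M_c$. So it lies in the span of the $M_c$. It has mean zero in $\varrho$, and thus belongs to $\cV$. If it vanished, \eqref{eq:tangent} would give $\sH\ge R$ on $\cS$, contradicting (A2). This proves (a).

Let $\rho\in\cF$ be invertible, and let $\Pi$ project onto $\operatorname{supp}\sigma_\varrho$. By (a), the last term of \eqref{eq:tangent} vanishes. Apply Lemma~\ref{lemm:Petz} to $\mathsf P_X$, viewed as a channel from $\operatorname{supp}\sigma_\varrho$ to $\operatorname{supp}\tau_\varrho$. It gives $\Pi\tau_\rho^{it}\tau_\varrho^{-it}\Pi=\sigma_\rho^{it}\sigma_\varrho^{-it}\Pi$. The right-hand side is isometric on $\operatorname{ran}\Pi$, so the leftmost $\Pi$ can be dropped. Differentiating at $t=0$ gives $g_\rho\Pi=g_\varrho\Pi$, which proves (b). Using this identity and its adjoint,
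\[
\Tr\big[\sigma_\rho[L_\varrho,T_\varrho]\big]=\Tr\big[\sigma_\rho[g_\rho,T_\varrho]\big]=-\Tr\big[\sigma_\rho[T_\rho,T_\varrho]\big]=-\Tr\big[\tau_\rho[T_\rho,T_\varrho]\big]=0 .
\]
By density this extends to all $\rho\in\cF$.
\end{proof}

We fix $g:=g_{\rho_*}$ and a vector $f$ as in (a). For $\rho\in\cF$ we define the quadratic form
\begin{equation}\label{eq:noise}
N_\rho(\xi,s):=\big\|(\one-JJ^\dagger)(u_\xi+sg)J\sqrt\rho\big\|_2^2=\Tr[\sigma_\rho(u_\xi+sg)^2]-\Tr[\rho M(\xi+sf)^2].
\end{equation}

For an operator $B$ on $A$, let $\overline B:=\frac1n\sum_{i}B_i$ and $W_n(B):=(\e^{iB/\sqrt n})^{\otimes n}$. States $\rho_n$ on $A^n$, possibly defined only along a subsequence, \emph{concentrate at} $\rho\in\cS$ if $\|(\overline B-\Tr[\rho B])\sqrt{\rho_n}\|_2\to0$ for every $B$. Let $\rho_n=\varphi_1\otimes\dots\otimes\varphi_n$, and let $\mu_n$ be the empirical measure of the $\varphi_i$. For Hermitian $B$, a Taylor expansion gives
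\begin{equation}\label{eq:product}
\Tr[\rho_nW_n(B)]=\exp\Big(i\sqrt n\int\Tr[\varphi B]\,\mu_n(\dd\varphi)-\frac12\int\Var_\varphi B\,\mu_n(\dd\varphi)\Big)+O(n^{-1/2}).
\end{equation}
Such product states concentrate at $\rho$ if and only if the barycenters of $\mu_n$ tend to $\rho$.

\begin{lemm}[Tensor powers]\label{lemm:power}
Let $B$ be Hermitian, let $N$ be arbitrary, and suppose that $k_n=\one+iB/\sqrt n-(B^2/2+N)/n+O(n^{-3/2})$. Then, in operator norm, $k_n^{\otimes n}=W_n(B)\e^{-\overline N}+o(1)$ and $[k_n^{\otimes n},\overline{B'}]=o(1)$ for every $B'$. If $\rho_n$ concentrates at $\rho$, then
\[
\Tr[\rho_nk_n^{\otimes n}]=\Tr[\rho_nW_n(B)]\,\e^{-\Tr[\rho N]}+o(1).
\]
\end{lemm}
\begin{proof}
We have $\e^{-iB/\sqrt n}k_n=\e^{-N/n}+O(n^{-3/2})$, and both operators have norm $1+O(1/n)$. Telescoping over the $n$ factors gives the first claim. The second follows from $[k_n,B']=O(n^{-1/2})$. For the last, write $\e^{-\overline N}-\e^{-\Tr[\rho N]}$ as a uniformly bounded operator times $\overline N-\Tr[\rho N]$.
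\end{proof}

\begin{lemm}[Gaussian noise]\label{lemm:cocycle}
Let $\varrho\in\cF$ be invertible, and define the contractions
\[
\Lambda_n(\xi,t,t'):=\Big(J^\dagger\,\Theta_\varrho(t'/\sqrt n)^\dagger\,\e^{iu_\xi/\sqrt n}\,\Theta_\varrho(t/\sqrt n)\,J\Big)^{\otimes n}.
\]
They commute asymptotically, in norm, with every $\overline B$. If $\rho_n$ concentrates at $\rho\in\cF$, then with $s=t-t'$,
\[
\Tr[\rho_n\Lambda_n(\xi,t,t')]=\Tr\big[\rho_nW_n(M(\xi+sf))\big]\,\e^{-N_\rho(\xi,s)/2}+o(1).
\]
\end{lemm}
\begin{proof}
Put $Y=u_\xi+sg_\varrho$. Since $u_\xi$ commutes with $L_\varrho$ and $T_\varrho$, the unitary between $J^\dagger$ and $J$ equals
\[
\one+iY/\sqrt n-\big(Y^2/2+b\,[L_\varrho,T_\varrho]\big)/n+O(n^{-3/2})
\]
for a number $b=b(t,t')$. Thus Lemma~\ref{lemm:power} applies with
\[
B=J^\dagger YJ=M(\xi+sf),\qquad N=\tfrac12J^\dagger Y(\one-JJ^\dagger)YJ+b\,J^\dagger[L_\varrho,T_\varrho]J .
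\]
Lemma~\ref{lemm:worst}(b) and (c) give $\Tr[\rho N]=N_\rho(\xi,s)/2$.
\end{proof}

For $\rho\in\cF$, a \emph{Weyl system} is a strongly continuous family of unitaries $W(B)$, $B\in\cV$, such that
\[
W(B)W(B')=\e^{-\frac12\Tr[\rho[B,B']]}\,W(B+B').
\]
It describes finitely many bosonic modes together with classical variables. Let $\cQ_\rho$ be the set of functions $\omega(B)=\langle\Psi,W(B)\Psi\rangle$, where $W$ is any Weyl system and $\Psi$ is any unit vector. Examples come from the displacement operators $\mathsf D(\psi)$ on a symmetric Fock space. They satisfy $\mathsf D(\psi)\mathsf D(\psi')=\e^{-i\operatorname{Im}\langle\psi,\psi'\rangle}\mathsf D(\psi+\psi')$ and have vacuum expectation $\e^{-\|\psi\|^2/2}$. We write $\cV^*$ for the real dual of $\cV$.

\begin{lemm}[Weyl systems]\label{lemm:Weyl}
Let $\rho\in\cF$.
\begin{enumerate}[(a)]
\item If $\rho_n$ concentrates at $\rho$, then every weak$^*$ limit point in $L^\infty(\cV)$ of the functions $B\mapsto\Tr[\rho_nW_n(B)]$ has the form $p\,\omega$ with $p\in[0,1]$ and $\omega\in\cQ_\rho$.
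\item Let $W$ be a Weyl system that is unitarily equivalent to $\e^{i\lambda}W$ for every $\lambda\in\cV^*$. Let $F\in L^1(\cV)$ satisfy $F(-B)=F(B)^*$. Then, for every $\omega\in\cQ_\rho$,
\[
\int F(B)\omega(B)\,\dd B\le\sup_{\|\Psi\|=1}\int F(B)\langle\Psi,W(B)\Psi\rangle\,\dd B .
\]
\end{enumerate}
\end{lemm}
\begin{proof}
(a) Let $\omega_\infty$ be a limit point and $F\in L^1(\cV)$. Apply Lemma~\ref{lemm:power} to $\e^{-iB/\sqrt n}\e^{iB'/\sqrt n}$, for which $N=-\frac12[B,B']$. Since $\|\int F(B)W_n(B)\sqrt{\rho_n}\,\dd B\|_2^2\ge0$, we obtain
\[
\iint F(B)^*F(B')\,\e^{\frac12\Tr[\rho[B,B']]}\,\omega_\infty(B'-B)\,\dd B\,\dd B'\ge0 .
\]
Thus $\omega_\infty$ lifts to a function of positive type on the corresponding central extension of $\cV$ by the circle. A bounded measurable function of positive type agrees almost everywhere with a diagonal matrix element of a strongly continuous unitary representation \cite[\S3.3]{Fol16}. The vector has norm at most one because $|\omega_\infty|\le1$.

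(b) Write $\cV=\cV_0\oplus\cV_1$, where $\cV_0$ is the kernel of the form $\Tr[\rho[B,B']]$. By the Stone--von Neumann theorem \cite[Ch.~1]{Fol89} and the spectral theorem, every Weyl system has the form $W_{\mathrm S}(B_1)\otimes\int\e^{i\lambda(B_0)}\mathsf E(\dd\lambda)$. Here $W_{\mathrm S}$ is the Schr\"odinger representation, and $\mathsf E$ is a spectral measure on $\cV_0^*$. The self-adjoint operators $F_\lambda:=\int F(B)\e^{i\lambda(B_0)}W_{\mathrm S}(B_1)\dd B$ are norm continuous in $\lambda$. So the top of the spectrum of $\int FW$ is $\sup_{\lambda\in\operatorname{supp}\mathsf E}\max\operatorname{spec}F_\lambda$. For the system in (b), $\operatorname{supp}\mathsf E$ is translation invariant and hence equals $\cV_0^*$.
\end{proof}

\section{Privacy Amplification with an Untrusted Source}\label{sec:main}

For $\rho\in\cF$ and $\omega\in\cQ_\rho$, let $P_{\rho,\omega}$ be the law of a pair $(U,Z)\in\RR^\cC\times\RR$ with
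\begin{equation}\label{eq:law}
\E\,\e^{i\xi\cdot U+isZ}=\omega\big(M(\xi+sf)\big)\,\e^{-N_\rho(\xi,s)/2}.
\end{equation}
To see that this law exists, consider $W(M(\xi+sf))\otimes\mathsf D\big((\one-JJ^\dagger)(u_\xi+sg)J\sqrt\rho\big)$. The operators $u_\xi+sg$ commute with each other, so the phases of the two factors cancel. We obtain a unitary representation of the additive group $\RR^\cC\times\RR$, and Bochner's theorem applies.

Let $\cP^\all$ be the set of all the laws $P_{\rho,\omega}$. Let $\cP^\sep$ consist of those with
\begin{equation}\label{eq:sepomega}
\omega(B)=\exp\Big(i\lambda(B)-\frac12\int\Var_\varphi B\,\mu(\dd\varphi)\Big),
\end{equation}
where $\lambda\in\cV^*$ and $\mu$ is a probability measure on $\cS$ with barycenter $\rho\in\cF$. This $\omega$ lies in $\cQ_\rho$, as one sees by displacing the vacuum by the $L^2(\mu)$ function $\varphi\mapsto(B-\Tr[\varphi B])\sqrt\varphi$. Let $\cP^\iid$ consist of the laws with $\mu=\delta_\rho$. We define
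\begin{equation}\label{eq:game}
G^\kk(\kappa,\eta):=\inf\Big\{\sup_{P\in\cP^\kk}\E_P\big[a(U)\one_{\{Z\le\kappa\}}\big]\ :\ a:\RR^\cC\to[0,1]\text{ continuous},\ \E\,a(U_0)\ge1-\eta\Big\}.
\end{equation}

\begin{theo}[Optimal error at second order]\label{theo:main}
Assume \textup{(A1)} and \textup{(A2)}. Let $\eta\in(0,1)$ and $\kk\in\{\iid,\sep,\all\}$. The function $G^\kk(\cdot,\eta)$ is continuous and nondecreasing, with limits $0$ at $-\infty$ and $1-\eta$ at $+\infty$. If $\log K_n=nR+\kappa\sqrt n+o(\sqrt n)$, then
\[
\lim_{n\to\infty}\varepsilon_n^\kk(K_n,\eta)=G^\kk(\kappa,\eta).
\]
Strongly $2$-universal hash functions achieve this limit. The lower bound on $\liminf_n\varepsilon^\kk_n(K_n,\eta)$ holds whenever $\log K_n\ge nR+\kappa\sqrt n-o(\sqrt n)$.
\end{theo}

Let $\ell_n^\kk(\varepsilon,\eta)$ be the largest $K$ with $\varepsilon_n^\kk(K,\eta)\le\varepsilon$. Inverting Theorem~\ref{theo:main} gives the counterpart of \eqref{eq:SGC}.

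\begin{prop}[Second-order rate]\label{prop:rate}
Assume \textup{(A1)} and \textup{(A2)}, and let $0<\varepsilon<1-\eta$. Let $[\kappa_-^\kk(\varepsilon),\kappa_+^\kk(\varepsilon)]$ be the set of solutions of $G^\kk(\kappa,\eta)=\varepsilon$. Then
\[
nR+\kappa_-^\kk(\varepsilon)\sqrt n-o(\sqrt n)\le\log\ell_n^\kk(\varepsilon,\eta)\le nR+\kappa_+^\kk(\varepsilon)\sqrt n+o(\sqrt n).
\]
For each $\eta$, the two coefficients are equal for all but countably many $\varepsilon$.
\end{prop}
\begin{proof}
Apply Theorem~\ref{theo:main} with $\kappa<\kappa_-^\kk$ and with $\kappa>\kappa_+^\kk$. A monotone function is constant on at most countably many disjoint nondegenerate intervals.
\end{proof}

We shall use four elementary properties of the game.
\begin{enumerate}[(P1)]
\item Under $P_{\rho,\omega}$, the variable $Z-f\cdot U$ is a centered Gaussian of variance $\Tr[\sigma_\rho(g-u_f)^2]$. This is \eqref{eq:law} with $\xi=-sf$.
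\item Each class is invariant under $\omega\mapsto\e^{i\lambda}\omega$. This operation translates $(U,Z)$ by $(v,f\cdot v)$, where $\xi\cdot v=\lambda(M(\xi))$ for all $\xi$. We write $P^\lambda$ for the translated law.
\item The laws in $\cP^\sep$ are Gaussian, with means of the form $(v,f\cdot v)$ and uniformly bounded covariances. For a law in $\cP^\iid$, the covariance form is $\Tr[\sigma_\rho(u_\xi+sg)^2]$, and $U-v$ is distributed as $U_0$.
\item If $a$ is continuous with values in $[0,1]$ and $\E\,a(U_0)\ge1-\eta-t\eta$ for some $t\ge0$, then
\[
G^\kk(\kappa,\eta)\le t+\sup_{P\in\cP^\kk}\E_P[a(U)\one_{\{Z\le\kappa\}}].
\]
Indeed, for $t\le1$ the test $(1-t)a+t$ is admissible in \eqref{eq:game}.
\end{enumerate}

These properties give the first assertion of Theorem~\ref{theo:main}. By (P2), the test $a(\cdot-v)$ has the same value at $\kappa+f\cdot v$ as $a$ has at $\kappa$. Its honest acceptance probability differs from that of $a$ by $O(|v|)$, since $\sum_cv_c=0$. As $M(f)\neq0$, we can choose the direction of $v$ so that $f\cdot v\ne0$. Then (P4) shows that $G^\kk$ is Lipschitz in $\kappa$. The limit at $-\infty$ follows from (P1) with a compactly supported test. The limit at $+\infty$ follows from the constant test $1-\eta$ and a centered law in $\cP^\iid$.

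The upper and lower bounds on $\varepsilon_n^\kk$ are proved in Sections~\ref{sec:direct} and~\ref{sec:converse}.

\subsection{Direct Bound}\label{sec:direct}

We start from the three-term splitting of \cite{SGC24}, applied to the honest parties' isometry instead of Eve's states. As in \cite{SGC24,RT26}, hashing suppresses the cross terms, so the leading term is a \emph{squared} distance.

\begin{lemm}[One-shot direct bound]\label{lemm:hash}
Let the values $h(x)\in\{1,\dots,K\}$ be uniform and pairwise independent. Let $\tilde J$ be an operator between the same spaces as $J$, with blocks $\tilde J_{xc}=\langle c,x|\tilde J$. Suppose that $K\tilde J_{xc}^\dagger\tilde J_{xc}\le\Gamma_c$ for all $x,c$, and that $\sum_c\Gamma_c\le\beta\one$. Then every state $\rho$ on $A^n$ satisfies
\[
\Delta(\rho)\le d+\tfrac12\sqrt\beta\,(1+\sqrt d),\qquad d:=\Tr\big[\rho\,(J-\tilde J)^\dagger a_n(J-\tilde J)\big],
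\]
where $a_n$ acts as a diagonal operator on $C^n$.
\end{lemm}
\begin{proof}
With $O=J-\tilde J$ we have $M_{xc}=O_{xc}^\dagger O_{xc}+O_{xc}^\dagger\tilde J_{xc}+\tilde J_{xc}^\dagger J_{xc}$. Fix $k$ and $c$, and put $e_x=\one_{\{h(x)=k\}}-1/K$. These variables are centered and uncorrelated, with $\E|e_x|\le2/K$ and $\E e_x^2\le1/K$. The operator inside the norm in \eqref{eq:Delta} is $\sum_xe_x\sqrt\rho M_{xc}\sqrt\rho$. By the triangle inequality, the first of the three terms contributes at most $d$ to $\Delta$.

Write $\tilde J_{xc}=K^{-1/2}C_{xc}\Gamma_c^{1/2}$ with contractions $C_{xc}$. For any operators $Y_x$, H\"older's inequality gives
\begin{align*}
\E\Big\|\sum_xe_x\sqrt\rho\,Y_x^\dagger\tilde J_{xc}\sqrt\rho\Big\|_1
&\le K^{-1/2}\big\|\Gamma_c^{1/2}\sqrt\rho\big\|_2\Big(\E\Big\|\sum_xe_x\sqrt\rho\,Y_x^\dagger C_{xc}\Big\|_2^2\Big)^{1/2}\\
&\le\frac1K\Big(\Tr[\rho\Gamma_c]\sum_x\Tr[\rho Y_x^\dagger Y_x]\Big)^{1/2}.
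\end{align*}
Take $Y_x=O_{xc}$ for the second term, and $Y_x=J_{xc}$ for the adjoint of the third. Summing over $k$, and over $c$ by the Cauchy--Schwarz inequality, proves the claim.
\end{proof}

The next lemma truncates the information spectrum by a Fourier integral of tensor powers.

\begin{lemm}[Truncation]\label{lemm:trunc}
Let $\varrho$ be invertible and $w>0$. Let $\phi\in C_c^\infty(\RR)$ take values in $[0,1]$ and vanish on $(-\infty,z_0]$. Then
\[
\tilde J[\varrho,\phi,w]:=\int\hat\phi(t)\,\Theta_\varrho(t/w)^{\otimes n}J\,\dd t
\]
satisfies $\tilde J_{xc}^\dagger\tilde J_{xc}\le\nu_n\e^{-nR-wz_0}M_c$. Here $\nu_n$ is the number of distinct eigenvalues of $\tau_\varrho^{\otimes n}$, which is polynomially bounded in $n$.
\end{lemm}
\begin{proof}
Write $\sigma=\sigma_\varrho^{\otimes n}$, and let $\Pi_y$ be the eigenprojection of $\tau_\varrho^{\otimes n}$ for the eigenvalue $\e^y$. Then $\tilde J=YJ$ with $Y=\sum_y\Pi_y\phi_y$. Here $\phi_y=\phi\big((\log\sigma-y-nR)/w\big)$ on the support of $\sigma$, and $\phi_y=0$ on its kernel. The support condition on $\phi$ gives $\phi_y^2\le\e^{-y-nR-wz_0}\sigma$. Hence
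\[
YY^\dagger\le\nu_n\sum_y\Pi_y\phi_y^2\Pi_y\le\nu_n\e^{-nR-wz_0}\sum_y\e^{-y}\Pi_y\sigma\Pi_y .
\]
The pinching $\mathsf P_X$ maps the last sum to $\sum_y\Pi_y\le\one$. Therefore $\|\langle c,x|Y\|^2\le\nu_n\e^{-nR-wz_0}$. Finally, $Y$ is block diagonal in $c$, and $J^\dagger|c\rangle\langle c|J=M_c$.
\end{proof}

\begin{prop}[Error of a fixed test]\label{prop:fixed}
Assume \textup{(A1)} and \textup{(A2)}. Let $a\in C_c^\infty(\RR^\cC)$ take values in $[0,1]$, and let $a_n=a(U_n)$. Let $h$ be strongly $2$-universal with $\log K_n=nR+\kappa\sqrt n+o(\sqrt n)$. Then, for every class $\kk$ and every $\kappa'>\kappa$,
\[
\Delta_*:=\limsup_{n\to\infty}\sup_{\rho_n\in\kk}\Delta(\rho_n)\le\sup_{P\in\cP^\kk}\E_P\big[a(U)\one_{\{Z\le\kappa'\}}\big].
\]
\end{prop}
\begin{proof}
We may assume that $\Delta_*>0$. Take $r>\kappa'$ and $\phi\in C_c^\infty((\kappa,\infty))$ with values in $[0,1]$ and $\phi=1$ on $[\kappa',r]$. Let $\tilde J^{0}=\tilde J[\rho_*,\phi,\sqrt n]$, and let $m$ be the finite complex measure $\delta_0-\hat\phi(t)\dd t$. With $\Lambda_n$ as in Lemma~\ref{lemm:cocycle} for $\varrho=\rho_*$,
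\begin{equation}\label{eq:Fn}
F_n:=(J-\tilde J^{0})^\dagger a(U_n)(J-\tilde J^{0})=\iiint\hat a(\xi)\,\Lambda_n(\xi,t,t')\,\dd\xi\,m(\dd t)\,m^*(\dd t'),
\end{equation}
where $m^*$ is the complex conjugate of $m$. These operators are positive and uniformly bounded. By dominated convergence, $\|[F_n,\overline B]\|\to0$ for every $B$.

\emph{Step 1: macroscopic observables.} Let $\mathfrak A$ be the $C^*$-algebra of bounded sequences of operators on $A^n$, modulo the sequences that tend to zero in norm. Its norm is $\limsup_n\|\cdot\|$. The elements $(\overline B)_n$ commute in $\mathfrak A$. Every character of the algebra they generate is positive and unital as a function of $B$, so it defines a state on $A$. Hence there is a unital $*$-homomorphism $C(\cS)\to\mathfrak A$ that sends the function $\varphi\mapsto\Tr[\varphi B]$ to $(\overline B)_n$. We identify functions with their images. They all commute with $F=(F_n)_n$.

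\emph{Step 2: states outside $\cF$.} For each $\rho\in\cS\setminus\cF$ we construct operators $\tilde J^\rho$ and a function $e_\rho\in C(\cS)$ that vanishes near $\rho$, such that
\begin{equation}\label{eq:far}
(J-\tilde J^\rho)^\dagger a(U_n)(J-\tilde J^\rho)\le e_\rho\quad\text{in }\mathfrak A.
\end{equation}

Suppose first that $q_\rho\neq q$, and take $\tilde J^\rho=0$. Choose $\zeta\in C_c^\infty(\RR^\cC)$ with values in $[0,1]$, equal to $1$ near $0$ and to $0$ near $q_\rho-q$. For large $n$ we have $a(U_n)\le\zeta(U_n/\sqrt n)$. Lemma~\ref{lemm:power} with $B=0$ gives
\[
J^\dagger\zeta(U_n/\sqrt n)J=\int\hat\zeta(\xi)\big(J^\dagger\e^{iu_\xi/n}J\big)^{\otimes n}\dd\xi=\int\hat\zeta(\xi)\,\e^{i\overline{M(\xi)}}\dd\xi+o(1).
\]
So \eqref{eq:far} holds with $e_\rho(\varphi)=\zeta(q_\varphi-q)$.

Suppose next that $q_\rho=q$, so that $\sH(\rho)>R$. Choose $\varrho=(1-p)\rho+p\rho_*$ with $p>0$ so small that $\sH(\varrho)>R$. By \eqref{eq:tangent}, the affine function $l(\varphi)=\Tr[\varphi J^\dagger g_\varrho J]$ satisfies $l(\varrho)>0\ge l(\rho_*)$. Hence $l(\rho)>0$. Choose $\psi\in C_c^\infty((0,\infty))$ with values in $[0,1]$ and equal to $1$ near $l(\rho)$, and take $\tilde J^\rho=\tilde J[\varrho,\psi,n]$. By Lemma~\ref{lemm:power} with $B=0$,
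\[
\big(J^\dagger\Theta_\varrho(t'/n)^\dagger\Theta_\varrho(t/n)J\big)^{\otimes n}=\exp\big(i(t-t')\overline{J^\dagger g_\varrho J}\big)+o(1).
\]
Integrating over $t,t'$ and using $a\le1$ gives \eqref{eq:far} with $e_\rho=(1-\psi\circ l)^2$.

\emph{Step 3: gluing.} Fix $\delta>0$. By compactness there are finitely many states $\rho^1,\dots,\rho^k\notin\cF$ and a continuous partition of unity $\chi_0,\dots,\chi_k$ on $\cS$ with two properties: $\chi_0$ is supported within distance $\delta$ of $\cF$, and $\chi_je_{\rho^j}=0$ for $j\ge1$. Choose bounded Hermitian representatives with $\sum_j\chi_{j,n}=\one$. Write $\tilde J^j=\tilde J^{\rho^j}$ for $j\geq1$, and put
\[
\tilde J:=\sum_{j=0}^k\tilde J^j\chi_{j,n}.
\]
By Lemma~\ref{lemm:trunc}, $K_n(\tilde J^j_{xc})^\dagger\tilde J^j_{xc}\le\beta_nM_c$ for all $j,x,c$, with $\beta_n\to0$. So Lemma~\ref{lemm:hash} applies with $\Gamma_c=(k+1)\beta_n\sum_j\chi_{j,n}M_c\chi_{j,n}$ and $\beta=o(1)$. In the sum $\sqrt{a_n}(J-\tilde J)=\sum_j\sqrt{a_n}(J-\tilde J^j)\chi_{j,n}$, the terms with $j\ge1$ tend to zero in norm by \eqref{eq:far}. Consequently, uniformly over all attacks,
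\begin{equation}\label{eq:linear}
\Delta(\rho_n)\le\Tr[\rho_n\chi_{0,n}F_n\chi_{0,n}]+o(1).
\end{equation}

\emph{Step 4: reduction to concentrating states.} We claim that, along a subsequence, there are states $\rho_n$ with
\begin{equation}\label{eq:claim}
\lim_n\Tr[\rho_nF_n]\ge\Delta_*
\end{equation}
that concentrate at a point of $\operatorname{supp}\chi_0$. They can be taken to be product states if $\kk=\sep$, and tensor powers if $\kk=\iid$.

For $\kk=\sep$, the trace in \eqref{eq:linear} is linear in $\rho_n$, so its maximum is attained at a product state. Product states, including tensor powers, concentrate at some $\rho$ along a subsequence. Then $\|(\chi_{0,n}-\chi_0(\rho))\sqrt{\rho_n}\|_2\to0$, by polynomial approximation of $\chi_0$. Thus $\chi_0(\rho)^2\lim_n\Tr[\rho_nF_n]\ge\Delta_*>0$ along a suitable subsequence. This proves the claim for $\sep$ and $\iid$.

For $\kk=\all$, \eqref{eq:linear} gives $\|\chi_0F\chi_0\|\ge\Delta_*$. The algebra generated by $F$ and $C(\cS)$ is commutative, so one of its characters attains this norm. That character is evaluation at some $\rho$ on $C(\cS)$, and it takes some value $y$ on $F$, with $\chi_0(\rho)^2y\ge\Delta_*$. Let $B$ run over a Hermitian basis. The character annihilates $(F-y)^2+\sum_B(\overline B-\Tr[\rho B])^2$, so this element is not invertible in $\mathfrak A$. Hence the least eigenvalue of its $n$th component tends to zero along a subsequence. The corresponding eigenvectors prove the claim.

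The operators $F_n$ do not depend on $\delta$. Letting $\delta\to0$ and taking a diagonal subsequence, we obtain \eqref{eq:claim} for states that concentrate at some $\rho\in\cF$.

\emph{Step 5: the limit.} By Lemma~\ref{lemm:Weyl}(a), along a further subsequence $\Tr[\rho_nW_n(\cdot)]\to p\,\omega$ in the weak$^*$ sense, with $p\le1$ and $\omega\in\cQ_\rho$. For product states we use \eqref{eq:product}, and we may assume that $\mu_n$ converges. If the linear term in \eqref{eq:product} is bounded on $\cV$, then $\omega$ has the form \eqref{eq:sepomega}, with $\mu=\delta_\rho$ for tensor powers. If it is unbounded, then $p=0$ by the Riemann--Lebesgue lemma. In all cases we may take $P:=P_{\rho,\omega}\in\cP^\kk$.

Now apply Lemma~\ref{lemm:cocycle} to \eqref{eq:Fn}. For fixed $t,t'$, the integral over $\xi$ pairs $\Tr[\rho_nW_n(\cdot)]$ with a function in $L^1(\cV)$, because $\xi\mapsto M(\xi+sf)$ is an affine surjection. Dominated convergence and \eqref{eq:law} then give
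\[
\Delta_*\le p\,\E_P\big[a(U)(1-\phi(Z))^2\big]\le\E_P\big[a(U)\one_{\{Z\le\kappa'\}}\big]+P\{U\in\operatorname{supp}a,\ Z>r\}.
\]
By (P1), the last term tends to zero as $r\to\infty$, uniformly in $P$.
\end{proof}

\begin{proof}[Proof of achievability in Theorem~\ref{theo:main}]
Let $a$ be admissible in \eqref{eq:game}, and let $t\in(0,1)$. There is $a'\in C_c^\infty$ with $0\le a'\le(1-t)a+t$ and $\E\,a'(U_0)>1-\eta$. By the central limit theorem, the test $a'(U_n)$ is admissible for large $n$. Proposition~\ref{prop:fixed} therefore gives $\limsup_n\varepsilon_n^\kk(K_n,\eta)\le G^\kk(\kappa',\eta)+t$. Let $t\to0$ and $\kappa'\downarrow\kappa$.
\end{proof}

\subsection{Converse Bound}\label{sec:converse}

Let $\rho$ be a state on $A^n$. Let $\Pi^\sigma_l$ and $\Pi^\tau_y$ be the eigenprojections of $\sigma_\rho$ and $\tau_\rho$ for the eigenvalues $\e^l$ and $\e^y$. Following Nussbaum and Szko{\l}a \cite{NS09}, give $(c,l,y)$ the probability $\Tr[|c\rangle\langle c|\,\sigma_\rho\Pi_l^\sigma\Pi_y^\tau]$, and put $\imath:=l-y$. We call the law of $(c,\imath)$ the \emph{spectrum} of $\rho$. For a tensor product of states, the pairs belonging to the two factors are independent, and the variables $\imath$ add.

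The next lemma combines Li's test \cite{Li14} with a noncommutative quotient, as in \cite{SGC24}. A converse for arbitrary hash functions also appears in \cite{RT26}.

\begin{lemm}[One-shot converse]\label{lemm:converse}
For every test, every function $h$ with $K$ values (which may depend on $c$), and every $r>0$,
\[
\Delta(\rho)\ge\E\big[a_n(c)\,\one_{\{\imath\le\log K-2r\}}\big]-2\e^{-r}.
\]
\end{lemm}
\begin{proof}
Fix $c$, and put $b=\log K-2r$. Let $Y=\langle c|J\sqrt\rho$ and $Y_x=\langle x|Y$. The $c$-blocks of $\sigma_\rho$ and $\tau_\rho$ are $YY^\dagger$ and $\bigoplus_xY_xY_x^\dagger$. Eve's states are $\rho^x=Y_x^\dagger Y_x$, and their sum is $\bar\rho=Y^\dagger Y$. Diagonalize $\rho^x=\sum_j\e^{y_{xj}}|e_{xj}\rangle\langle e_{xj}|$, and let $Q_{xj}$ be the spectral projection of $\bar\rho$ for $[0,\e^{y_{xj}+b}]$. Moving spectral projections through $Y$ and $Y_x$ gives
\[
\Pr\{c,\ \imath\le b\}=\sum_{x,j}\e^{y_{xj}}\|Q_{xj}e_{xj}\|^2 .
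\]

Let $T_x$ project onto the span of the vectors $Q_{xj}e_{xj}$. Then $\langle e_{xj}|T_x|e_{xj}\rangle\ge\|Q_{xj}e_{xj}\|^2$, so $\sum_x\Tr[\rho^xT_x]\ge\Pr\{c,\imath\le b\}$. Orthonormalize these vectors in order of increasing $y_{xj}$. The vector obtained at step $j$, if there is one, lies in the range of $Q_{xj}$. Hence $\sum_x\Tr[\bar\rho T_x]\le\e^b\Pr\{c\}$.

Put $S_k=\sum_{x:h(x)=k}T_x$ and $E_k=S_k(S_k+\e^{-r})^{-1}$. Then $0\le E_k\le\one$ and $E_k\le\e^rS_k$. By operator monotonicity, $E_{h(x)}\ge(1-\e^{-r})T_x$. The operators inside the norms in \eqref{eq:Delta} sum to zero, so the contribution of $c$, before multiplication by $a_n(c)$, is at least
\[
\sum_k\Tr\Big[E_k\Big(\sum_{x:h(x)=k}\rho^x-\frac{\bar\rho}K\Big)\Big]\ge(1-\e^{-r})\Pr\{c,\ \imath\le b\}-\e^{-r}\Pr\{c\}.
\]
Multiply by $a_n(c)$ and sum over $c$.
\end{proof}

We say that attacks $\rho_n$ \emph{realize} $P_{\rho,\omega}$ if $\rho\in\cF$ is invertible, $D(\rho_n\|\rho^{\otimes n})=o(\sqrt n)$, and $\Tr[\rho_nW_n(B)]\to\omega(B)$ for all $B\in\cV$.

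\begin{lemm}[Limit of the spectrum]\label{lemm:spectrum}
If $\rho_n$ realizes $P_{\rho,\omega}$, then under the spectrum of $\rho_n$ the pair $\big(U_n,(\imath-nR)/\sqrt n\big)$ converges in law to $P_{\rho,\omega}$.
\end{lemm}
\begin{proof}
Let $\alpha,\beta$ be states with $\operatorname{supp}\alpha\subseteq\operatorname{supp}\beta$. Their Nussbaum--Szko{\l}a log-likelihood ratio $\jmath$ satisfies $\E\jmath=D(\alpha\|\beta)$ and $\E\e^{-\jmath}\le1$. Thus $\E|\jmath|\le D(\alpha\|\beta)+2$, and
\begin{equation}\label{eq:replace}
\big\|(\alpha^{it}-\beta^{it})\sqrt\alpha\big\|_2^2=2-2\E\cos(t\jmath)\le2|t|\big(D(\alpha\|\beta)+2\big).
\end{equation}

Write $\sigma_n=\sigma_{\rho_n}$, $\tau_n=\tau_{\rho_n}$ and $t=s/\sqrt n$. The characteristic function of the pair at $(\xi,s)$ is the Hilbert--Schmidt inner product
\[
\e^{-itnR}\big\langle\tau_n^{it}\sqrt{\sigma_n},\ \e^{i\xi\cdot U_n}\sigma_n^{it}\sqrt{\sigma_n}\big\rangle .
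\]
By \eqref{eq:replace} and data processing, replacing $\sigma_n^{it}$ and $\tau_n^{it}$ by $(\sigma_\rho^{it})^{\otimes n}$ and $(\tau_\rho^{it})^{\otimes n}$ changes this by $o(1)$. For $\tau_n$ we use that $\|Y\sqrt{\sigma_n}\|_2=\|Y\sqrt{\tau_n}\|_2$ whenever $Y$ is block diagonal in $x$. The result is $\Tr[\rho_n\Lambda_n(\xi,s,0)]$, with $\varrho=\rho$.

Under $\rho^{\otimes n}$, a fixed deviation of a Hermitian $\overline B$ from its mean has exponentially small probability. Since $D(\rho_n\|\rho^{\otimes n})=o(n)$, data processing shows that $\rho_n$ concentrates at $\rho$. Lemma~\ref{lemm:cocycle} and L\'evy's continuity theorem finish the proof.
\end{proof}

\begin{lemm}[Enough attacks]\label{lemm:dense}
Let $\Xi$ be a bounded, nonnegative, lower semicontinuous function of $(U,Z)$. The supremum of $\E_P\Xi$ over $\cP^\kk$ equals its supremum over the laws in $\cP^\kk$ that are realized by attacks of class $\kk$. Moreover, every law in $\cP^\iid$ is a weak limit of laws with the same mean that are realized by attacks $(\rho+Y/\sqrt n)^{\otimes n}$.
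\end{lemm}
\begin{proof}
The map $P\mapsto\E_P\Xi$ is lower semicontinuous under weak convergence, so we may approximate laws weakly. Since $\one\notin\cV$, every $\lambda\in\cV^*$ has the form $\Tr[Y\,\cdot\,]$ with $Y$ Hermitian and traceless.

\emph{Collective attacks.} Approximate $\rho$ by invertible elements of $\cF$. For invertible $\rho$, the states $(\rho+Y/\sqrt n)^{\otimes n}$ have bounded relative entropy from $\rho^{\otimes n}$. Their limit is given by \eqref{eq:product}.

\emph{Separable attacks.} By Carath\'eodory's theorem we may take $\mu$ in \eqref{eq:sepomega} to have finite support. Since $\rho_*$ is invertible, it is a mixture, with positive weights, of finitely many states that span the Hermitian operators. We mix a small amount of this ensemble into $\mu$. So we may assume that $\mu=\sum_jp_j\delta_{\varphi_j}$ with $p_j>0$, that the $\varphi_j$ span, and that $\rho$ is invertible. Write $Y=\sum_jw_j\varphi_j$; then $\sum_jw_j=0$. Let $\rho_n$ be the uniform mixture of the states $\varphi_{j_1}\otimes\dots\otimes\varphi_{j_n}$ over one type class, of type $p+w/\sqrt n+O(1/n)$. This class has probability at least $n^{-O(1)}$ under $p^{\otimes n}$, so $\rho_n\le n^{O(1)}\rho^{\otimes n}$. The limit is again given by \eqref{eq:product}.

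\emph{General attacks.} If $\omega\in\cQ_\rho$, then $\omega(\sqrt{1-t}\,B)\exp(-\frac t2\Tr[\rho_*B^2])$ belongs to $\cQ_{(1-t)\rho+t\rho_*}$, by a tensor product of Weyl systems. So we may assume that $\rho$ is invertible. Take Hermitian $Y_j$ with $\Tr[\rho Y_j]=0$, and a finite sum
\[
\Psi_n=\sum_j\alpha_j\big(\sqrt\rho\,\e^{iY_j/\sqrt n}\big)^{\otimes n}.
\]
Consider the Fock space over the Hilbert--Schmidt orthogonal complement of $\sqrt\rho$. Put $W(B)=\mathsf D(iB\sqrt\rho)$, and let $\Psi=\sum_j\alpha_j\mathsf D(i\sqrt\rho\,Y_j)|\mathrm{vac}\rangle$. Expanding the single-copy inner products to order $1/n$ gives
\[
\Tr[\Psi_n^\dagger W_n(B)\Psi_n]\to\langle\Psi,W(B)\Psi\rangle .
\]
If $\|\Psi\|=1$, the states $\rho_n=\Psi_n\Psi_n^\dagger/\|\Psi_n\|_2^2$ are bounded by a constant times $\rho^{\otimes n}$. They therefore realize the law associated with $\Psi$.

Such vectors $\Psi$ are dense in the unit sphere. Indeed, the vectors $i\sqrt\rho\,Y_j$ range over a real subspace whose complex span is the whole one-particle space, and an entire function that vanishes on such a subspace is zero. Next, $B\mapsto B\sqrt\rho$ is injective. So for each $\lambda\in\cV^*$, conjugation by a suitable displacement turns $W$ into $\e^{i\lambda}W$. If $\Xi\in C_c^\infty$, then \eqref{eq:law} gives $\E_{P_{\rho,\omega}}\Xi=\int F\omega$ with $F$ as in Lemma~\ref{lemm:Weyl}(b), and that lemma proves the claim. A general $\Xi$ is an increasing limit of such functions.
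\end{proof}

For a test $a_n=a(U_n)$ with $a$ continuous, and $\log K_n=nR+\kappa\sqrt n+o(\sqrt n)$, the last three lemmas (with $r=n^{1/4}$) give
\begin{equation}\label{eq:fixedlower}
\liminf_{n\to\infty}\sup_{\rho_n\in\kk}\Delta(\rho_n)\ge\sup_{P\in\cP^\kk}\E_P\big[a(U)\one_{\{Z<\kappa\}}\big].
\end{equation}
A general test need not have this form. To handle it, Eve permutes the rounds and acts in an i.i.d.\ way on a small fraction of them, which smooths the test.

\begin{proof}[Proof of the converse in Theorem~\ref{theo:main}]
Let $\log K_n\ge nR+\kappa\sqrt n-o(\sqrt n)$. Consider admissible protocols whose worst-case errors over the class $\kk$ tend to $\varepsilon$ along a subsequence. Fix $\delta>0$. Take $\theta\in(0,\frac12)$ so small that $(\kappa-\delta)\sqrt{1-\theta}\le\kappa-\delta/2$. Put $n''=\lfloor\theta n\rfloor$ and $n'=n-n''$.

Each class is closed under permutations of the rounds, and the bound of Lemma~\ref{lemm:converse} is affine in $a_n$. Averaging over the permutations of an attack, we may therefore replace $a_n$ in that bound by its symmetrization $\bar a_n$. For $c'\in\cC^{n'}$ define
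\[
\tilde a_n(c'):=\E_{c''\sim q^{\otimes n''}}\,\bar a_n(c',c'').
\]
The multinomial law with parameters $(n'',q)$ changes by $O(1/\sqrt{n''})$ in total variation when one count is moved from one symbol to another. To see this, condition on the other counts, and use that a binomial law differs from its unit shift by its largest probability. Consequently $\tilde a_n$ is a Lipschitz function of $U_{n'}$, with constant $O(\theta^{-1/2})$. Extend it to a $[0,1]$-valued function on $\RR^\cC$ with the same constant. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a continuous function $a$, and $\E\,a(U_0)\ge1-\eta$. This function does not depend on the attack.

Let $P=P_{\rho,\omega}\in\cP^\kk$ be realized by attacks $(\rho_n)_n$ of class $\kk$, and consider the attack $\rho_{n'}\otimes(\rho+Y/\sqrt{n'})^{\otimes n''}$. For $\kk=\iid$ we take $\rho_n$ and $Y$ as in Lemma~\ref{lemm:dense}, so that the attack is a tensor power. Otherwise we take $Y=0$. In each case the attack belongs to the class $\kk$. Put $v=(\Tr[YM_c])_c$, and let $(c',\imath')$ and $(c'',\imath'')$ be the independent pairs of the two factors.

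For large $n$, the event $\imath'+\imath''\le\log K_n-2n^{1/4}$ contains the intersection of the events
\[
\imath'<n'R+(\kappa-\delta)\sqrt{n'}\qquad\text{and}\qquad\imath''\le n''R+\delta\sqrt n/3 .
\]
By Lemma~\ref{lemm:spectrum}, $(\imath''-n''R)/\sqrt{n''}$ converges to a Gaussian with mean $O(|v|)$ and variance at most $\|g\|^2$. So the second event fails with limiting probability $O((1+|v|)\sqrt\theta/\delta)$. By Pinsker's inequality, the law of $c''$ is within $O(|v|\sqrt\theta)$ of $q^{\otimes n''}$. Lemmas~\ref{lemm:converse} and~\ref{lemm:spectrum} now give
\begin{equation}\label{eq:conv}
\E_P\big[a(U)\one_{\{Z<\kappa-\delta\}}\big]\le\varepsilon+C_\delta(1+|v|)\sqrt\theta,
\end{equation}
with $C_\delta$ independent of $P$ and $\theta$. By Lemma~\ref{lemm:dense}, \eqref{eq:conv} holds for all $P\in\cP^\kk$, where $v=\E_PU$ if $\kk=\iid$, and $v=0$ otherwise.

For $\kk\in\{\sep,\all\}$ we obtain $G^\kk(\kappa-2\delta,\eta)\le\varepsilon+C_\delta\sqrt\theta$. For $\kk=\iid$, fix $t>0$ and a compactly supported continuous function $\zeta$ with values in $[0,1]$ and $\E\,\zeta(U_0)\ge1-t\eta$. By (P3) there is $r$, independent of $\theta$, such that $\E_P\zeta(U)\le t$ whenever $|\E_PU|\ge r$. Applying (P4) to $\zeta a$ gives
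\[
G^\iid(\kappa-2\delta,\eta)\le\varepsilon+2t+C_\delta(1+r)\sqrt\theta .
\]
Let $\theta\to0$, and then $t,\delta\to0$. By continuity, $G^\kk(\kappa,\eta)\le\varepsilon$ in all three cases.
\end{proof}

\section{Comparison of Attacks}\label{sec:compare}

Clearly $G^\iid\le G^\sep\le G^\all$. The main result of this section gives conditions for strict inequality. Note that the test is optimized separately for each class.

\begin{theo}[Hierarchy of attacks]\label{theo:hierarchy}
Assume \textup{(A1)} and \textup{(A2)}, and let $\eta\in(0,1)$.
\begin{enumerate}[(a)]
\item Suppose that $\rho M(f)\rho\ne0$ for all $\rho\in\cF$, as is the case when the worst-case state is unique. Then $G^\iid(\kappa,\eta)<G^\sep(\kappa,\eta)$ whenever the latter is positive.
\item Suppose that the $M_c$ commute with each other, and that $[\rho,M(f)]\ne0$ for all $\rho\in\cF$. Then $G^\sep(\kappa,\eta)<G^\all(\kappa,\eta)$ whenever the latter is positive.
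\item Suppose that the $M_c$ commute with each other and with every $\rho\in\cF$. Then $G^\sep=G^\all$.
\end{enumerate}
For every $\varepsilon\in(0,1-\eta)$ it follows that $\log\ell_n^\iid-\log\ell_n^\sep=\Theta(\sqrt n)$ in case \textup{(a)}, and that $\log\ell_n^\sep-\log\ell_n^\all=\Theta(\sqrt n)$ in case \textup{(b)}.
\end{theo}

\begin{proof}
If the $M_c$ commute, Bochner's theorem shows that $\cQ_\rho$ consists of the mixtures of the functions $\e^{i\lambda}$. In case (c), each $\e^{i\lambda}$ has the form \eqref{eq:sepomega}, with $\mu$ given by a common eigenbasis of $\rho$ and the $M_c$. This proves (c).

In cases (a) and (b), let $\cP'\subseteq\cP$ be the two sets of laws being compared. We first show that there is $b>0$ with the following property.
\begin{quote}
Every $P\in\cP'$ is an average $\E_\lambda Q^\lambda$. Here $Q\in\cP$ is Gaussian with the same mean as $P$, and $\lambda$ is a centered Gaussian element of $\cV^*$ with $\E\,\lambda(M(f))^2\ge b$.
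\end{quote}

In case (a), let $e_j$ be an eigenbasis of $\sqrt\rho M(f)\sqrt\rho$, with eigenvalues $m_j$. Put $p_j=\langle e_j|\rho|e_j\rangle$ and $\varphi_j=\sqrt\rho|e_j\rangle\langle e_j|\sqrt\rho/p_j$, omitting the indices with $p_j=0$. For $B\in\cV$,
\[
\Var_\rho B=\sum_jp_j\Var_{\varphi_j}B+\sum_jp_j\Tr[\varphi_jB]^2 .
\]
The first sum defines $Q\in\cP^\sep$, and the second is the covariance of $\lambda$. At $B=M(f)$ the second sum equals $\sum_jm_j^2/p_j\ge\|\sqrt\rho M(f)\sqrt\rho\|_2^2$.

In case (b), we obtain $Q$ by deleting the variance term from \eqref{eq:sepomega}, and we take that term as the covariance of $\lambda$. Since $\|[\varphi,B]\|_2^2\le4\Var_\varphi B$, convexity gives $\E\,\lambda(M(f))^2\ge\frac14\|[\rho,M(f)]\|_2^2$. In both cases, compactness of $\cF$ gives a uniform $b>0$.

Let $G>0$ and $G'$ be the values of the games for $\cP$ and $\cP'$. Choose a compactly supported continuous $\zeta$ with values in $[0,1]$ and $\E\,\zeta(U_0)\ge1-\eta G/4$. By (P3) there is $r$ such that $\E_P\zeta(U)\le G/4$ for all $P\in\cP'$ with $|\E_PU|\ge r$. If instead $|\E_PU|\le r$, the mean and variance of $Z$ under $Q$ are uniformly bounded. Then $Q^\lambda\{Z\le\kappa\}\le G/4$ as soon as $\lambda(M(f))$ exceeds a fixed positive constant. This happens with probability at least some $t>0$, which does not depend on $P$.

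Now let $\delta>0$, and let $a$ be admissible with value at most $G+\delta$ on $\cP$. Put $a'=(1-t)a+t\zeta a$. For every $P\in\cP'$,
\[
\E_P\big[a'(U)\one_{\{Z\le\kappa\}}\big]\le(1-t)(G+\delta)+tG/4 .
\]
For $|\E_PU|\ge r$ this follows from the choice of $r$. For $|\E_PU|\le r$ it follows from $a'\le a$ by averaging over $\lambda$. Also $\E\,a'(U_0)\ge1-\eta-t\eta G/4$. Using (P4) and letting $\delta\to0$, we get $G'\le(1-t/2)G<G$.

For the last assertion, evaluate the strict inequality at the point $\kappa_+(\varepsilon)$ of the stronger class. By continuity, the point $\kappa_-(\varepsilon)$ of the weaker class is strictly larger. Now apply Proposition~\ref{prop:rate}.
\end{proof}

\begin{remark}\label{rem:Fisher}
Suppose that $\cF=\{\rho_*\}$ and that every $M_c$ is a linear combination of $\one$ and one observable $S$. Then $M(f)$ is a nonzero multiple of $S-\Tr[\rho_*S]$. By (b) and (c), entanglement across rounds changes the limit if and only if $[\rho_*,S]\neq0$. The three games then differ in a single number, namely the least variance that Eve can give to the fluctuation of $S$. It equals $\Var_{\rho_*}S$ for collective attacks and $0$ for general attacks. For separable attacks it is the convex roof of the variance, which is one quarter of the quantum Fisher information \cite{TP13,Yu13}.
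\end{remark}

\subsection{A Qubit Example}\label{sec:example}

Let $\mathsf X,\mathsf Z$ be Pauli matrices, and let $S=\mathsf X\cos\alpha+\mathsf Z\sin\alpha=\Pi_+-\Pi_-$ with $0\le\alpha<\pi/2$. With probability $\gamma\in(0,1)$, the user measures $\mathsf Z$, keeps the outcome $x$, and announces $c={\perp}$. Otherwise she measures $S$ and announces the outcome $c=\pm$. In that case $x$ is constant if $c=-$, and uniform on $j\in\{1,2\}$ values if $c=+$. The honest mean of $S$ is $b\in(\sin\alpha,1)$. For $j=1$ this is a source-independent random number generator \cite{CZYM16} with a tilted test basis. Writing $\rho^{\mathrm d}$ for the diagonal part of $\rho$, we have
\[
\sH(\rho)=\gamma D(\rho\|\rho^{\mathrm d})+(1-\gamma)\Tr[\rho\Pi_+]\log j .
\]
The second term is fixed by the statistics, so $\cF$ does not depend on $\gamma$ or $j$.

Since $b>\sin\alpha$, no feasible state is diagonal. In particular $\rho^{\mathrm d}$ is invertible for every feasible $\rho$. When a pure feasible state is moved towards an invertible one, $\sH$ therefore has derivative $-\infty$. So every state in $\cF$ is invertible, and (A1) holds. Assumption (A2) holds because $\sH(\one/2)<R$.

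By Lemma~\ref{lemm:worst}(a), $\log\rho-\log\rho^{\mathrm d}$ lies in the span of $\one$ and $S$ for every $\rho\in\cF$. Suppose that $[\rho,S]=0$. Then $\rho=(\one+bS)/2$, and $\rho$ commutes with $\rho^{\mathrm d}$. As $\rho$ is not diagonal, this forces $\rho^{\mathrm d}=\one/2$, that is, $\alpha=0$. Conversely, let $\alpha=0$, and let $r$ be the Bloch vector of $\rho\in\cF$. The span condition reads $r_y=0$ and $r_z\operatorname{artanh}(|r|)/|r|=\operatorname{artanh}r_z$. Since $|r|>|r_z|$, it forces $r_z=0$, and so $[\rho,S]=0$. Wherever the values are positive, Theorem~\ref{theo:hierarchy} thus gives
\[
G^\iid<G^\sep=G^\all\quad\text{if }\alpha=0,\qquad\qquad G^\iid<G^\sep<G^\all\quad\text{if }\alpha>0 .
\]

For a fixed protocol, the gap between the last two classes can be almost total.

\begin{prop}[Separable security does not imply security]\label{prop:extreme}
Let $\varepsilon,\eta\in(0,1)$, $\alpha>0$ and $j=2$. If $\gamma$ is small enough, there are protocols with honest abort probability at most $\eta$ and $\log K_n=nR+O(\sqrt n)$ such that, for all large $n$,
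\[
\sup_{\rho_n\in\sep}\Delta(\rho_n)\le\varepsilon\qquad\text{and}\qquad\sup_{\rho_n\in\all}\Delta(\rho_n)\ge1-\varepsilon .
\]
\end{prop}
\begin{proof}
All constants below are uniform for small $\gamma$. We may take $f(\perp)=0$ and $f(\pm)=\pm f_0$, where $f_0\to\frac12\log2$ as $\gamma\to0$. On the blocks $c=\pm$, the operator $(u_\xi+sg)J$ equals $y_\pm J$ for numbers $y_\pm$. Hence $(u_\xi+sg)J-J(y_+\Pi_++y_-\Pi_-)$ is supported on the block $c={\perp}$, and \eqref{eq:noise} gives $N_\rho(\xi,s)=O(\gamma)(|\xi|^2+s^2)$.

Define $v_0$ by $M(\xi)=(\xi\cdot v_0)M(f)$. It is bounded, and $f\cdot v_0=1$. By \eqref{eq:law}, $(U,Z)$ is the sum of $(Qv_0,Q)$ and independent centered noise with covariance $O(\gamma)$, where $Q$ has the characteristic function $s\mapsto\omega(sM(f))$. For laws in $\cP^\sep$, the variable $Q$ is Gaussian with variance at least $\frac14\min_{\rho\in\cF}\|[\rho,M(f)]\|_2^2$, which is bounded away from zero. For laws in $\cP^\all$, it can be any constant.

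Fix $z$ and $r$ such that $\Pr\{f\cdot U_0\ge z,\ |U_0|\le r\}>1-\eta$ and $r\ge(|z|+1)|v_0|+1$. For $\delta\in(0,1)$, take $a\in C_c^\infty$ with values in $[0,1]$ that equals $1$ on $\{f\cdot u\ge z,\ |u|\le r\}$ and vanishes on $\{f\cdot u\le z-\delta\}$. Use the test $a(U_n)$ and strongly $2$-universal hashing with $\kappa=z+2\delta$. By Proposition~\ref{prop:fixed} with $\kappa'=z+3\delta$, the limiting error against separable attacks is at most
\[
\sup\Pr\{z-2\delta\le Q\le z+4\delta\}+O(\gamma/\delta^2)=O(\delta+\gamma/\delta^2).
\]
By \eqref{eq:fixedlower} with $Q=z+\delta$, the limiting error against general attacks is at least $1-O(\gamma/\delta^2)$. Choose $\delta$ small, and then $\gamma$ small.
\end{proof}

\subsection{Small Errors}\label{sec:small}

The vector $f$ is determined only modulo $\mathcal A:=\{\xi:M(\xi)=0\}$. We now choose it to attain
\[
V:=\min_{f'\in f+\mathcal A}\ \max_{\rho\in\cF}\ \Tr\big[\sigma_\rho(g-u_{f'})^2\big],
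\]
and we let $V'$ be the variance of $f$ under $q$. It is positive because $M(f)\neq0$.

\begin{prop}[Closed form for small errors]\label{prop:small}
Assume \textup{(A1)}, \textup{(A2)} and $V>0$. Fix $\eta\in(0,1)$. For each of the three classes,
\[
\kappa_\pm^\kk(\varepsilon)=\sqrt V\,\Phi^{-1}(\varepsilon)+\sqrt{V'}\,\Phi^{-1}(\eta)+o(1)\qquad\text{as }\varepsilon\to0 .
\]
The remainder is nonnegative for all $\varepsilon<\min\{\frac12,1-\eta\}$.
\end{prop}
\begin{proof}
Put $\kappa_0=\sqrt{V'}\,\Phi^{-1}(\eta)$ and $\tilde Z=Z-f\cdot U$. Approximate the test $\one_{\{f\cdot u\ge\kappa_0\}}$ from above by continuous tests. Then (P1) gives $G^\all(\kappa,\eta)\le\Phi((\kappa-\kappa_0)/\sqrt V)$ for $\kappa<\kappa_0$. This proves the lower bound on $\kappa_-^\kk$.

The objective that defines $V$ is convex in $f'$, coercive modulo constants, and affine in $\rho$. So it has a saddle point $(f,\rho)$. Consider the laws in $\cP^\iid$ that belong to this $\rho$. Their means $v=\E U$ range over $\mathcal A^\perp$. The variable $\tilde Z$ has variance $V$, and by optimality of $f$ it is uncorrelated with $\xi\cdot U$ for all $\xi\in\mathcal A$. Hence $U=v+\beta\tilde Z+U'$, where $\beta\in\mathcal A^\perp$ and $U'$ is a centered Gaussian independent of $\tilde Z$.

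Fix $\delta>0$ and a compact set $\mathcal K\subset\{u:\sum_cu_c=0,\ f\cdot u\le\kappa_0+\delta\}$ with $\Pr\{U_0\in\mathcal K\}>\eta$. For $\kappa\le\kappa_0$, put $z=\kappa-\kappa_0-\delta$. Average the laws over $v=-\beta z+v'$, where $v'$ is a standard Gaussian on $\mathcal A^\perp$. The vector $U'+v'$ is nondegenerate on the hyperplane $\sum_cu_c=0$. Indeed, if $\xi\cdot(U'+v')$ has variance zero, then $\xi\in\mathcal A$; in that case $\xi\cdot U'$ is distributed as $\xi\cdot U_0$, so $\xi$ is constant.

Given any value of $\tilde Z$ in $[z-1,z]$, the density of $U$ on $\mathcal K$ is therefore at least a constant times that of $U_0$. The constant does not depend on $\kappa$. On this event with $U\in\mathcal K$ we have $Z\le\kappa$. Every admissible test satisfies $\E[a(U_0)\one_{\{U_0\in\mathcal K\}}]\ge\Pr\{U_0\in\mathcal K\}-\eta>0$. Consequently, for some $c_\delta,c_\delta'>0$,
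\[
G^\iid(\kappa,\eta)\ge c'_\delta\Pr\{z-1\le\tilde Z\le z\}\ge c_\delta\,\Phi\big((\kappa-\kappa_0-\delta)/\sqrt V\big).
\]
For small $\varepsilon$ this gives $\kappa_+^\kk(\varepsilon)\le\kappa_0+\delta+\sqrt V\,\Phi^{-1}(\varepsilon/c_\delta)$. Finally, $\Phi^{-1}(\varepsilon/c_\delta)-\Phi^{-1}(\varepsilon)\to0$ as $\varepsilon\to0$, and $\delta$ is arbitrary.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For a known i.i.d.\ source, the second-order term of privacy amplification is a normal quantile \cite{SGC24,RT26}. Under (A1) and (A2), we have shown that for an adversarial source it is determined by a Gaussian game. The first-order equivalence of collective and general attacks fails at this order under the conditions of Theorem~\ref{theo:hierarchy}. It can fail twice, once through classical correlations between rounds and once through entanglement. By Proposition~\ref{prop:extreme}, no reduction to separable attacks can lose only a factor that depends on the dimension alone, even for qubits. When $V>0$, Proposition~\ref{prop:small} shows that the gaps in the optimal coefficient vanish as $\varepsilon\to0$, after the limit $n\to\infty$ has been taken.

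Our results concern the secrecy of a fixed-length key obtained from a fixed measurement, with all announcements made after the state has been distributed. They do not cover error correction, the marginal constraints of prepare-and-measure protocols, or the case in which every worst-case state is singular. The compactness arguments give no rate of convergence. It would be useful to make them quantitative, and to decide when entanglement helps the adversary if the operators $M_c$ do not commute.

\end{document}
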